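\documentclass[onecolumn,amsmath,amssymb]{revtex4}

\usepackage{amsmath,amssymb,amsthm}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\mk}{\langle k\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{How far a degree distribution can move the Hopf bifurcation in a mean field model of gap junction coupled Type-I neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the local stability of steady states in the degree-based mean field equations for gap junction coupled theta neurons. Assortativity is neutral and the drives have a Lorentzian distribution with positive centre. Laing found numerically that widening a uniform degree distribution lowers the coupling strength $g$ at which a Hopf bifurcation occurs. After restoring a degree-dependent factor omitted from his reduced equations, we determine how far this effect can go. For every bounded degree distribution a Hopf bifurcation requires $g\ge g_H\mk^2/\langle k^2\rangle$, where $g_H$ is the all-to-all threshold. This bound is attained, and for each fixed distribution it becomes exact as the heterogeneity of the drives vanishes. For power laws $k^{-\alpha}$ with $2\le\alpha\le3$ the bound, like the Kuramoto threshold, tends to zero as the cutoff grows. We prove that the true threshold does not, and that for $\alpha=2$ it diverges. For $2<\alpha<3$ we obtain its exact asymptotic form at weak heterogeneity and large cutoff. We also bound the movement of the saddle-node bifurcation, and construct networks with weakly heterogeneous drives which lose and regain a stable steady state any prescribed number of times as $g$ increases.
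\end{abstract}

\maketitle

\section{Introduction}

The coupling strength needed to synchronise a network depends on how its connections are shared among its nodes. For Kuramoto oscillators on an uncorrelated random network, mean field theory gives a simple rule~\cite{ich04,resott05}. If the coupling is normalised by the mean degree, the all-to-all threshold is divided by
\be
 \kappa=\langle k^2\rangle/\mk^2 .
\ee
A larger degree variance thus always helps, and the threshold vanishes if the variance diverges.

For Type-I neurons coupled by gap junctions, the Ott/Antonsen ansatz~\cite{ottant08} and its voltage form~\cite{monpaz15} yield mean field equations which do not rely on weak coupling~\cite{lai15,piedev19}. Suppose the drives have a Lorentzian distribution with centre $\eta_0>0$ and half-width $\Delta$. Pietras et al.~\cite{piedev19} showed that the all-to-all network has a Hopf bifurcation at $g=g_H$, and that its saddle-node curves meet in a cusp at $g=g_{\rm cusp}$, where
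\be
 g_H=\Big[8\Big(\sqrt{\eta_0^2+\Delta^2}-\eta_0\Big)\Big]^{1/2},\qquad
 g_{\rm cusp}=\frac{4\sqrt{2\Delta}}{3^{3/4}}. \label{eq:gH}
\ee
Laing~\cite{lai21} introduced a degree-based version of these equations and followed its bifurcations numerically for uniform degree distributions. Widening the distribution moved the Hopf bifurcation to smaller $g$, and the saddle-node-on-invariant-circle (SNIC) bifurcation to larger $\eta_0$.

In other work, Clusella et al.~\cite{clupie22} reduced weakly coupled, weakly heterogeneous neurons of this type to the Kuramoto model, and Harish and Dar~\cite{hardar25} used that reduction to guide simulations on scale-free networks. Sonnenschein et al.~\cite{sonzak13} found, in a Gaussian approximation for noisy excitable rotators, that a Hopf bifurcation can depend non-monotonically on the degree variance. We know of no earlier bound for gap junction coupled neurons that covers general degree distributions.

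In this paper we prove that, in the mean field equations with neutral assortativity and $\eta_0>0$, the Kuramoto rule survives as an exact inequality: no Hopf bifurcation occurs for $g<g_H/\kappa$. No parameter is assumed small, and the inequality is sharp. As an estimate of the threshold, however, the rule can be wrong by any factor and even in its direction. The reason is that gap junctions add a leak proportional to a neuron's degree, so large hubs follow the mean voltage instead of amplifying it.

Section~\ref{sec:gen} treats arbitrary bounded degree distributions and Sec.~\ref{sec:hubs} treats networks with hubs. In each we set up the theory and then give the results. Section~\ref{sec:summ} is a summary, and Appendix~\ref{sec:app} contains an estimate needed for power laws.

\section{Arbitrary degree distributions}
\label{sec:gen}

\subsection{Model and Theory}

The network in~\cite{lai21} consists of quadratic integrate-and-fire neurons, equivalent to theta neurons, with
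\be
 \frac{dV_j}{dt}=\eta_j+V_j^2+\frac{g}{\mk}\sum_{l=1}^N A_{jl}(V_l-V_j). \label{eq:net}
\ee
Here $A$ is a symmetric adjacency matrix, $g>0$, and $V_j$ is reset from $+\infty$ to $-\infty$. The $\eta_j$ are Lorentzian with centre $\eta_0$ and half-width $\Delta>0$. We allow the degree distribution $P$ to be any probability distribution on $[0,\infty)$ with bounded support and positive mean. Define
\be
 G=\frac{gk}{\mk},\qquad E[\varphi]=\frac{\langle k\varphi\rangle}{\mk},\qquad m=E[G]=\kappa g .
\ee
Thus $G$ is the total gap junction conductance of a neuron, and $E$ averages over the ends of edges. Under $E$ we have $G>0$ almost surely.

With neutral assortativity every neuron sees the same mean voltage $U$ among its neighbours, and so receives the current $G(U-V_j)$. Let $V(k,t)$ and $\phi(k,t)>0$ be the mean voltage and firing rate at degree $k$, and put $z=V+i\pi\phi$. The reduction in~\cite{monpaz15,piedev19}, applied at each degree, gives
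\be
 \frac{\partial z}{\partial t}=z^2+\eta_0+i\Delta+G(U-z),\qquad U=E[\re z]. \label{eq:mf}
\ee
All our results concern~\eqref{eq:mf}, viewed as a differential equation for continuous functions on the support of $P$.

Equation~\eqref{eq:mf} differs in one term from the reduced equations in the arXiv version of~\cite{lai21}, which have $-gz$ in place of $-Gz$. The factor $k/\mk$ is present there in the phase velocity but absent from the order parameter equation. It is required by~\eqref{eq:net}, since no current flows when all voltages are equal. The two versions agree when all degrees are equal.

Measuring $z$, $g$ and $1/t$ in units of $\sqrt\Delta$, and $\eta_0$ in units of $\Delta$, we set $\Delta=1$ in all derivations and proofs. Define positive functions $\Omega(I)$ and $\gamma(I)$ by
\be
 \Omega+i\gamma=2\sqrt{I+i},\qquad\mbox{so that}\qquad \Omega\gamma=2,\quad \Omega^2-\gamma^2=4I. \label{eq:og}
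\ee
Then $\Omega$ is increasing and $\gamma$ is decreasing. Differentiating the square root gives
\be
 |\Omega'+i\gamma'|\le1,\qquad |\Omega''|\le1/2. \label{eq:der}
\ee
Write $\Omega_0=\Omega(\eta_0)$ and $\gamma_0=\gamma(\eta_0)$. Then $g_H=2\gamma_0$, and $\gamma_0<\sqrt2<\Omega_0$ if $\eta_0>0$.

At a fixed point of~\eqref{eq:mf} we have $2z=G-\gamma+i\Omega$. Here and below, unless another argument is shown, $\gamma$ and $\Omega$ are evaluated at
\be
 I=\eta_0+GU-G^2/4. \label{eq:I}
\ee
Fixed points therefore correspond one-to-one to zeros of
\be
 F(U)=E[f],\qquad f=G-2U-\gamma .
\ee
At least one exists, because $F\to\mp\infty$ as $U\to\pm\infty$.

The linearisation is $\delta\dot z=(-\gamma+i\Omega)\delta z+G\,E[\re\delta z]$. This is a rank-one perturbation of an operator whose spectrum $\{-\gamma\pm i\Omega\}$ lies in the open left half-plane. Its spectrum in $\re\lambda\ge0$ thus consists of the eigenvalues solving $\Gamma(\lambda)=1$, where
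\be
 \Gamma(\lambda)=E[G\chi(\lambda)],\qquad
 \chi(\lambda)=\frac{\lambda+\gamma}{(\lambda+\gamma)^2+\Omega^2}
 =\frac12\sum_\pm\frac1{\lambda+\gamma\pm i\Omega}. \label{eq:Gam}
\ee
We call a fixed point {\it stable} if there is no such eigenvalue, and {\it unstable} if there is one with $\re\lambda>0$. Since $\gamma'=-2\chi(0)$,
\be
 F'(U)=2[\Gamma(0)-1]. \label{eq:Fp}
\ee
The {\it threshold} $g_c$ is the supremum of those $g'$ such that, for every $g\in(0,g']$, there is exactly one fixed point and it is stable.

The following lemma lets us compare an arbitrary network with a regular one. Although $\gamma$ is not a convex function of $G$, it lies above one particular tangent line.

\begin{lemma}\label{lem:tan}
Fix $U$. If $U^2+\eta_0\le0$ then $f<0$ for all $G$. Otherwise put
\[
 R=\sqrt{U^2+\eta_0},\quad a=\frac1R,\quad \rho=4R^4,\quad G_*=2U+a,\quad S=\gamma-a-\frac{G-G_*}{1+\rho}.
\]
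Then for all real $G$:

(i) $f$ has the sign of $G-G_*$, and so does $\gamma-a$ when $G\ge2U$;

(ii) $S\ge0$;

(iii) $S\ge\rho(\gamma-a)^2/(2a)$ when $\gamma\le a$.
\end{lemma}

\begin{proof}
From~\eqref{eq:og} and~\eqref{eq:I},
\be
 (G-2U)^2-\gamma^2=4(U^2+\eta_0)-\Omega^2. \label{eq:curve}
\ee
This proves the first claim. Otherwise let $u=(G-2U)/a$ and $h=\gamma/a$. Then $f=a(u-h)$, and~\eqref{eq:curve} becomes
\[
 u^2=h^2+\rho(1-h^{-2}).
\]
Hence either $|u|>h>1$, or $|u|=h=1$, or $|u|<h<1$. This gives (i).

Let $\ell=h+\rho(h-1)$, so that $S=a(\ell-u)/(1+\rho)$. Expanding,
\[
 \ell^2-u^2=\rho(h-1)^2\,(\rho+2+2h^{-1}+h^{-2}).
\]
If $\ell=0$ then $h\ne1$ and the right side is positive, which is impossible. Since $\ell$ is continuous in $G$ and equals $1$ at $G_*$, it is always positive. So $\ell\ge|u|$, which gives (ii). If $h\le1$ then $0\le\ell+u\le2\ell\le2$. Thus $\ell-u\ge(\ell^2-u^2)/2\ge\rho(1+\rho)(h-1)^2/2$, which gives (iii).
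\end{proof}

Since $f=\rho(G-G_*)/(1+\rho)-S$, averaging gives
\be
 F(U)\le\frac{\rho}{1+\rho}\left(m-2U-\frac1{\sqrt{U^2+\eta_0}}\right)\qquad(U^2+\eta_0>0). \label{eq:Fbound}
\ee

\subsection{Results}

\subsubsection{The Hopf bifurcation}

\begin{theorem}\label{th:hopf}
Let $\eta_0>0$ and $\kappa g\le g_H$. Exclude the case in which $\kappa g=g_H$ and all neurons of nonzero degree have the same degree. Then no fixed point of~\eqref{eq:mf} has a nonzero imaginary eigenvalue, and a fixed point is stable if and only if $F'(U)<0$.

If also $\kappa g<g_{\rm cusp}$, there is exactly one fixed point and it is stable. This extra condition is automatic when $\eta_0>11\Delta/(24\sqrt3)\approx0.265\Delta$.
\end{theorem}

\begin{proof}
Take a fixed point and a real $\omega\ne0$ for which $\Gamma(i\omega)$ is real. We show that $\Gamma(i\omega)<1$. Put $w=\omega^2/4$ and $J=I-w$. Using~\eqref{eq:og} we find
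\be
 |(\gamma+i\omega)^2+\Omega^2|^2=16(1+J^2),\qquad
 \chi(i\omega)=\frac{\Omega-\gamma J+i\omega J}{4(1+J^2)}. \label{eq:chi}
\ee
Because $\Gamma(i\omega)$ is real, $E[GJ/(1+J^2)]=0$. So for {\it every} real constant $c$,
\be
 \Gamma(i\omega)=E\left[G\,\frac{\Omega+(c-\gamma)J}{4(1+J^2)}\right]. \label{eq:mult}
\ee
We choose $c$ so that the integrand can be bounded pointwise.

{\it Case 1: $w\le\eta_0$.} Take $c=\gamma(w)-\Omega'(w)$. By~\eqref{eq:der} and Taylor's theorem,
\[
 \Omega+(c-\gamma)J\le\Omega(w)+\tfrac54J^2\le\Omega_0(1+J^2),
\]
where we used $\Omega_0>\sqrt2>5/4$. Hence $\Gamma(i\omega)\le m\Omega_0/4=m/g_H\le1$. Equality throughout requires $m=g_H$, $w=\eta_0$ and $J=0$ almost surely. By~\eqref{eq:I} this forces $G=4U$ almost surely, which is the excluded case.

{\it Case 2: $d\equiv w-\eta_0>0$.} We first show that $U\le\gamma_0/2$. The function $2U+1/R$ equals $2\gamma_0$ at $U=\gamma_0/2$, where $R=\Omega_0/2$. Beyond that point its derivative is $2-U/R^3>2-4/\Omega_0^2>0$. Since $m\le2\gamma_0$, \eqref{eq:Fbound} gives $F(U)<0$ for $U>\gamma_0/2$.

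It follows that $I\le\eta_0+G(2\gamma_0-G)/4$ for each $G>0$. By continuity there is $H\ge G$ with
\[
 I=\eta_0-H\xi/4,\qquad \xi\equiv H-2\gamma_0 .
\]
Apply Lemma~\ref{lem:tan} with $(H,\gamma_0/2)$ in place of $(G,U)$. This leaves $I$, $\gamma$ and $\Omega$ unchanged, and gives $a=\gamma_0$, $G_*=2\gamma_0$ and $\rho=\Omega_0^2/\gamma_0^2>1$. Put
\[
 b=\frac{\rho-1}{\rho+1}>0,\qquad c=\gamma_0+\frac{b\Omega_0}{\gamma_0^2}.
\]
Using $4=2\gamma\Omega$, $2\gamma-H=2S-b\xi$ and $J=-d-H\xi/4$, we obtain
\begin{align}
 4(1+J^2)-H[\Omega+(c-\gamma)J]
 &=2\Omega S+b\xi\left(\frac{\Omega_0H^2}{4\gamma_0^2}-\Omega\right)+\frac{b\Omega_0Hd}{\gamma_0^2}\nonumber\\
 &\quad+J[4J+H(\gamma-\gamma_0)]. \label{eq:id}
\end{align}
The first term on the right is nonnegative and the third is positive. The second is nonnegative, since $H-2\gamma_0$ and $\Omega_0-\Omega$ both have the sign of $\xi$.

If $\xi\ge0$ then $J<0$, and Lemma~\ref{lem:tan}(i) gives
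\[
 4J+H(\gamma-\gamma_0)=-4d-H(H-\gamma_0-\gamma)<0.
\]
So the fourth term is positive.

If $\xi<0$ then $\gamma<\gamma_0<\Omega$ and $H^2<8$. Completing the square in $J$, the fourth term is at least $-H^2(\gamma-\gamma_0)^2/16\ge-(\gamma-\gamma_0)^2/2$. By Lemma~\ref{lem:tan}(iii) the first term is at least $(\gamma-\gamma_0)^2$.

Thus~\eqref{eq:id} is always positive. Since $0<G\le H$, we get $G[\Omega+(c-\gamma)J]<4(1+J^2)$ whatever the sign of the bracket. Now~\eqref{eq:mult} gives $\Gamma(i\omega)<1$.

{\it Stability.} We have shown that $1-\Gamma(i\omega)\notin(-\infty,0]$ for $\omega\ne0$. If $F'(U)<0$ this also holds at $\omega=0$, by~\eqref{eq:Fp}. As $\Gamma$ is analytic in $\re\lambda\ge0$ and vanishes at infinity, the argument principle shows that $1-\Gamma$ has no zero there. If $F'(U)\ge0$ then $\Gamma(0)\ge1$, so there is a real eigenvalue $\lambda\ge0$.

Finally, $\chi(0)=\gamma^3/(\gamma^4+4)$ is largest at $\gamma^4=12$, where it equals $1/g_{\rm cusp}$. So for every $U$,
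\be
 0<\Gamma(0)\le m/g_{\rm cusp}. \label{eq:cusp}
\ee
If $m<g_{\rm cusp}$ then $F'<0$ everywhere. The last statement follows by comparing the two expressions in~\eqref{eq:gH}.
\end{proof}

The bound is attained for every $\kappa\ge1$. Let a fraction $1/\kappa$ of the neurons have a common degree and let the rest be isolated. At $\kappa g=g_H$ there is a fixed point with $U=\gamma_0/2$ and $I=\eta_0$, and by~\eqref{eq:chi} it has eigenvalues $\pm2i\sqrt{\eta_0}$. The bound is also asymptotically attained by every fixed distribution, as the Kuramoto reduction~\cite{clupie22} leads one to expect.

\begin{proposition}\label{pr:weak}
Fix $\tau>1$ and a bounded distribution for $G/m$ under $E$. Let $\eta_0>0$ and $m=\tau g_H$. If $\Delta/\eta_0$ is small enough, there is exactly one fixed point and it is unstable. Consequently, for each fixed $P$, $\kappa g_c/g_H\to1$ as $\Delta/\eta_0\to0^+$.
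\end{proposition}

\begin{proof}
With $\Delta=1$ we have $\gamma_0\to0$ and $G=O(\gamma_0)$. Then $F(0)=O(\gamma_0)$, and $F'=-2+O(\gamma_0)$ by~\eqref{eq:cusp}. So $F$ has a single zero, $U=O(\gamma_0)$. Hence $I-\eta_0$, $\Omega-\Omega_0$ and $\gamma-\gamma_0$ are $O(\gamma_0^2)$. Put
\be
 \lambda=i\Omega_0+\gamma_0(s-1). \label{eq:s}
\ee
By~\eqref{eq:Gam}, $\Gamma\to\tau/s$ locally uniformly in $\re s>1$. Hurwitz's theorem gives an eigenvalue near $s=\tau$, and this has $\re\lambda>0$. Theorem~\ref{th:hopf} supplies the matching lower bound on $g_c$.
\end{proof}

The proof of instability also applies if the distribution of $G/m$ has an atom at zero, a case needed below.

For the uniform distributions on $[100-\sigma,100+\sigma]$ used in~\cite{lai21}, $\kappa=1+\sigma^2/30000\le4/3$. Widening such a distribution can therefore lower the Hopf bifurcation of~\eqref{eq:mf} by at most $25\%$, for any positive $\eta_0$ and $\Delta$. By Proposition~\ref{pr:weak} this figure cannot be improved. For the values $\eta_0=0.2$, $\Delta=0.05$ used there, $g_H\approx0.222$, so $g_c>0.166$ for every $\sigma\le100$.

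\subsubsection{The saddle-node bifurcation}

In the SNIC bifurcation of~\cite{lai21}, a low-activity state is destroyed as $\eta_0$ increases. The same combination $\kappa g$ limits how early this can happen.

\begin{theorem}\label{th:snic}
For any real $\eta_0$, \eqref{eq:mf} has at most one fixed point with $U\le0$, and such a fixed point is stable. It exists whenever $F(0)\le0$, and in particular whenever $\eta_0\le\Delta^2/(\kappa g)^2$.
\end{theorem}

\begin{proof}
At a fixed point $U^2+\eta_0>0$, by Lemma~\ref{lem:tan}. If $U\le0$ then $G\ge2U$, so part (i) gives $f/\gamma\le f/a$. By~\eqref{eq:Gam}, $|\chi|<1/\gamma$ in $\re\lambda\ge0$. Thus in that half-plane
\[
 |\Gamma|<E[G/\gamma]=1+E[f/\gamma]+2UE[1/\gamma]\le1+F(U)/a=1 ,
\]
and the fixed point is stable. By~\eqref{eq:Fp}, $F'<0$ at every zero in $(-\infty,0]$, so there is at most one. There is one if $F(0)\le0$, since $F\to\infty$ as $U\to-\infty$. For $\eta_0\le0$ Lemma~\ref{lem:tan} gives $F(0)<0$, and for $0<\eta_0\le1/m^2$ \eqref{eq:Fbound} gives $F(0)\le0$.
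\end{proof}

This bound is asymptotically sharp. If all neurons of nonzero degree have the same degree, fixed points satisfy $\eta_0=(m-2U)^{-2}-U^2$. For large $m$ the derivative of the right side changes sign between $U=0$ and $U=3/m^3$. So the branch folds at $\eta_0=m^{-2}[1+O(m^{-4})]$.

\section{Networks with hubs}
\label{sec:hubs}

\subsection{Model and Theory}

Throughout this section $\eta_0>0$. Our main example is the truncated power law
\be
 P(k)\propto k^{-\alpha},\qquad k_{\min}\le k\le Mk_{\min}. \label{eq:pl}
\ee
For $2\le\alpha\le3$ we have $\kappa\to\infty$ as $M\to\infty$, so the Kuramoto rule predicts a vanishing threshold. But~\eqref{eq:curve} shows that $\gamma=G-2U+O(1/G)$ for large $G$. Hence
\be
 f\to0,\qquad 1-G\chi\to0\qquad(G\to\infty), \label{eq:passive}
\ee
locally uniformly in $U$ and $\lambda$. Large hubs thus drop out of both the fixed point equation and the eigenvalue equation. We need quantitative versions of this.

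\begin{lemma}\label{lem:hub}
(i) For $G>0$ and all $U$, $f\le\min(2R,8R^2/G)$.

(ii) If $U\ge0$ and $0\le G\le\gamma_0/2$, then $f\le-(U+\gamma_0/2)$.

(iii) For $G\ge0$ and all $U$, $\gamma^2\le\gamma_0^2+G^2+4G|U|$. Hence a fixed point with $U<0$ satisfies
\be
 2|U|\le\gamma_0+2E\Big[\min\big(|U|,\sqrt{G|U|}\big)\Big]. \label{eq:Uneg}
\ee
\end{lemma}

\begin{proof}
(i) If $f>0$, \eqref{eq:curve} gives $f^2\le f(G-2U)\le4R^2$. So $f\le2R$, and $fG\le4R^2+2|U|f\le8R^2$ because $|U|\le R$.

(ii) Here $G<1$, so $\gamma\ge\gamma(\eta_0+U)\ge\gamma_0-U$ by~\eqref{eq:der}.

(iii) If $I\ge\eta_0$ then $\gamma\le\gamma_0$. Otherwise $\gamma^2=\Omega^2-4I\le\Omega_0^2-4I=\gamma_0^2+G^2-4GU$. Inequality~\eqref{eq:Uneg} follows from $2|U|=E[\gamma-G]$.
\end{proof}

\subsection{Results}

\subsubsection{Widening can raise the threshold without limit}

\begin{theorem}\label{th:heavy}
For each $\eta_0,\Delta>0$ there is $c_0>0$ with the following property. If $P$ has a density with bounded support in $[k_{\min},\infty)$, where $k_{\min}>0$, and $k^2P(k)$ is nonincreasing on that interval, then
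\[
 g_c\ge c_0\,\mk/k_{\min}.
\]
In particular, for~\eqref{eq:pl}, $g_c\ge c_0$ for all $\alpha\ge2$ and $M>1$, and $g_c\ge c_0\ln M$ when $\alpha=2$.
\end{theorem}

\begin{proof}
Let $G_-=gk_{\min}/\mk$. By Theorem~\ref{th:snic} it suffices to find $c_0<\gamma_0/2$ such that $G_-\le c_0$ implies $F(U)<0$ for all $U\ge0$.

Fix $U\ge0$. By Lemmas~\ref{lem:tan}(i) and~\ref{lem:hub}(ii), $G_*>\gamma_0/2$ and $f<0$ below $G_*$. By Lemma~\ref{lem:hub}(i), $f\le16R^2/(G+4R)$. Therefore
\be
 \int_{G_-}^\infty f\,\frac{dG}{G}\le-\Big(U+\frac{\gamma_0}2\Big)\ln\frac{\gamma_0}{2G_-}+4R\ln\Big(1+\frac{4R}{G_*}\Big). \label{eq:logint}
\ee
The ratios $R/(U+\gamma_0/2)$ and $R/G_*$ are bounded on $U\ge0$ by constants depending only on $\eta_0$. So we can choose $c_0$ such that~\eqref{eq:logint} is negative for all $U\ge0$ whenever $G_-\le c_0$.

Under $E$, the density of $G$ is $\psi(G)/G$ with $\psi$ nonincreasing on $[G_-,\infty)$. As $f$ has the sign of $G-G_*$, we have $f\psi\le f\psi(G_*)$. If $\psi(G_*)>0$, \eqref{eq:logint} now gives $F(U)<0$. If $\psi(G_*)=0$ then $f<0$ almost surely, with the same conclusion. Finally, for $\alpha=2$ we have $\mk/k_{\min}=(\ln M)/(1-1/M)$.
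\end{proof}

So for $\alpha=2$ the Kuramoto prediction tends to zero while the true threshold tends to infinity.

\subsubsection{The threshold for scale-free networks}

For weakly heterogeneous drives we can say exactly what replaces the vanishing threshold.

\begin{theorem}\label{th:sf}
Let $P$ be given by~\eqref{eq:pl} with $\alpha=2+\beta$ and $\beta\in(0,1)$ fixed. Put
\[
 \tau_c=\frac{2^{1+\beta}}{\pi}\cos\frac{\pi\beta}2\left(\sin\frac{\pi\beta}{1+\beta}\right)^{-(1+\beta)/2}.
\]
If $\Delta/\eta_0\to0^+$ and $M(\Delta/\eta_0)^{1/(2\beta)}\to\infty$, then
\be
 g_c\sim\frac{1+\beta}{\beta}\left(\frac{\tau_c}{\beta}\right)^{1/\beta}\sqrt\Delta\left(\frac{\Delta}{\eta_0}\right)^{1/(2\beta)}, \label{eq:sf}
\ee
and stability is lost through non-real eigenvalues.
\end{theorem}

\begin{proof}
With $\Delta=1$ we have $\gamma_0\sim\eta_0^{-1/2}\to0$. Under $E$ the density of $G$ is $BG^{-1-\beta}$ on $[G_-,MG_-]$, where
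\be
 G_-\sim\frac{\beta g}{1+\beta},\qquad B\sim\beta G_-^\beta. \label{eq:B}
\ee
Consider any sequence of parameters in the stated limit, with $g$ chosen so that $B/\gamma_0\to\tau\in[0,\infty)$, and any corresponding fixed points. Then $G_-\to0$, and $MG_-\to\infty$ if $\tau>0$. Define $s$ by~\eqref{eq:s}. We show in Appendix~\ref{sec:app} that $\Gamma(\lambda)-\Gamma_*(s)\to0$ uniformly on $\re\lambda\ge0$, $\im\lambda\ge0$, where
\be
 \Gamma_*(s)=\frac\tau2\int_0^\infty\frac{G^{-\beta}\,dG}{s+iG^2/4}
 =\frac{\pi\tau\,e^{-i\pi(1-\beta)/4}}{2^{1+\beta}\cos(\pi\beta/2)}\;s^{-(1+\beta)/2}. \label{eq:Gstar}
\ee
At $\lambda=0$ we have $|s|\to\infty$, so $\Gamma(0)\to0$. Hence eventually $F'<0$ at every fixed point. The fixed point is then unique and zero is not an eigenvalue.

For $\tau>0$ the equation $\Gamma_*(s)=1$ has exactly one root in $\re s>0$. It satisfies
\[
 \arg s=-\frac\pi2\,\frac{1-\beta}{1+\beta},\qquad \re s=(\tau/\tau_c)^{2/(1+\beta)}.
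\]
If $0\le\tau<\tau_c$ then $|1-\Gamma_*|$ is bounded away from zero on $\re s\ge1$. As eigenvalues occur in conjugate pairs, the fixed point is eventually stable. If $\tau>\tau_c$ it is eventually unstable, by Hurwitz's theorem. Since the sequence was arbitrary, $B/\gamma_0\to\tau_c$ at $g=g_c$. Substituting in~\eqref{eq:B} gives~\eqref{eq:sf}.
\end{proof}

At fixed $\eta_0$ the threshold thus scales as $\Delta^{(\alpha-1)/(2\alpha-4)}$ and does not depend on the cutoff. For example, $\alpha=5/2$ gives $g_c\approx6.03\,\Delta^{3/2}/\eta_0$, compared with $g_H\sim2\Delta/\sqrt{\eta_0}$. The term $iG^2/4$ in~\eqref{eq:Gstar} shows the mechanism. The leak detunes neurons with $G\gg\sqrt\Delta$ from the collective frequency. This effect is of second order in the coupling, so it is absent from a first order phase reduction.

\subsubsection{Repeated loss of stability}

A group of hubs can destabilise the steady state at one coupling strength and become passive at a larger one. Using several groups repeats the effect. The idea that layers of very different degree act over different ranges of coupling appears, for coupled chaotic maps, in~\cite{perstr20}.

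\begin{theorem}\label{th:win}
Let $n\ge1$, $\eta_0>0$, and let $\Delta/\eta_0$ be sufficiently small, depending on $n$. There is a distribution on $n+1$ degrees, and there are coupling strengths $g_n<g_n'<\dots<g_1<g_1'$, such that every fixed point of~\eqref{eq:mf} is unstable at each $g_j$, while a stable fixed point exists at each $g_j'$.
\end{theorem}

\begin{proof}
Take degrees $k_j=M^jk_0$ for $0\le j\le n$, with conductances $G_j$. Choose $P$ so that, under $E$, degree $k_0$ has weight $3/4$ and each other degree has weight $1/(4n)$. For $1\le j\le n$ define $g_j$ by $G_j=2(3n+j)g_H$, and $g_j'$ by $G_j=M^{1/2}$. These are ordered as claimed for large $M$. Let $M\to\infty$ with $\eta_0$ fixed.

At $g_j'$ every conductance tends to $0$ or $\infty$. By~\eqref{eq:passive}, $F(0)\to-\gamma_0(3n+j-1)/(4n)<0$. Theorem~\ref{th:snic} gives a stable fixed point.

At $g_j$, \eqref{eq:passive} shows that $F$ and $1-\Gamma$ converge locally uniformly to $(3n+j)/(4n)$ times the corresponding functions for a two-point distribution. This has weight $1/(3n+j)$ at $G_j$ and the rest at $0$, so its mean is $2g_H$. By Proposition~\ref{pr:weak}, for small $\Delta/\eta_0$ it has just one fixed point, which is unstable.

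The zeros of $F$ stay bounded as $M\to\infty$. Indeed, for $U\ge0$ Lemma~\ref{lem:hub} gives $F\le-3U/4+R/2$. For $U<0$, \eqref{eq:Uneg} gives $3|U|\le2\gamma_0+3\sqrt{G_0|U|}$. So all zeros converge to that of the limiting problem. By Hurwitz's theorem all fixed points are unstable for large $M$.
\end{proof}

\section{Summary}
\label{sec:summ}

We have determined how far a degree distribution can lower the Hopf bifurcation of the mean field equations~\eqref{eq:mf} when $\eta_0>0$. It can do so by the factor $\mk^2/\langle k^2\rangle$ and no more. The same factor gives an asymptotically sharp bound on the saddle-node bifurcation of the low-activity state. In the other direction there is no limit, since widening a $k^{-2}$ distribution sends the threshold to infinity. For power laws with $2<\alpha<3$ the threshold remains positive, and for weak heterogeneity and large cutoff it is given by~\eqref{eq:sf}.

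Several questions remain. Our results concern fixed points and their local stability, so they do not exclude large oscillations coexisting with a stable steady state below $g_H/\kappa$. We have taken the mean field equations as the model and have not proved their validity for finite networks. The proofs also use the Lorentzian distribution of drives and neutral assortativity. For assortative networks the Kuramoto threshold involves the largest eigenvalue of the adjacency matrix~\cite{resott05}, and we have not determined whether that quantity gives a similar bound here.

\appendix

\section{The limit of $\Gamma$ for power laws}
\label{sec:app}

We prove the convergence used in Theorem~\ref{th:sf}. Recall that $B=O(\gamma_0)$ and $\Omega_0=2/\gamma_0\to\infty$. Constants $C$ are independent of the position in the sequence, of $\lambda$, and of the number $L$ below.

{\it The mean voltage tends to zero.} If $U\ge0$, Lemma~\ref{lem:hub}(i) gives
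\[
 2U=E[G-\gamma]\le E[\min(G,4R)]\le\frac{B(4R)^{1-\beta}}{\beta(1-\beta)}.
\]
As $R\le U+\Omega_0/2$, this implies $U\le C\gamma_0(1+U)+C\gamma_0^\beta$, so $U\to0$. If $U\le-\epsilon<0$, \eqref{eq:Uneg} gives
\[
 1\le\frac{\gamma_0}{2\epsilon}+E\Big[\min\big(1,\sqrt{G/\epsilon}\big)\Big].
\]
This eventually fails, since for each $x>0$ the weight of $\{G>x\}$ is at most $Bx^{-\beta}/\beta\to0$.

{\it Conductances $G\le L$.} Fix $L\ge1$. On this range $I-\eta_0=-G^2/4+o(1)$ and $\Omega'+i\gamma'=(I+i)^{-1/2}=\gamma_0[1+o(1)]$. Thus
\[
 \lambda+\gamma-i\Omega=\gamma_0\,[s+iG^2/4+o(1)],
\]
with an error independent of $\lambda$. For $\im\lambda\ge0$ we also have $|\lambda+\gamma+i\Omega|\ge\Omega\to\infty$. Since $\re s\ge1$, the contribution of $G\le L$ to $\Gamma$ differs from the corresponding part of the integral in~\eqref{eq:Gstar} by $o(1)$, uniformly in $\lambda$.

{\it Conductances $G>L$.} Their contribution to $\Gamma$ is analytic in $\re\lambda\ge0$ and vanishes at infinity. By the maximum principle it suffices to bound it for $\lambda=i\omega$. Put $X=\sqrt{\omega^2+G^2}$, so that $4J=4\eta_0+4GU-X^2$. By Lemma~\ref{lem:hub}(iii), eventually $\gamma\le2G$. Then~\eqref{eq:chi} gives
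\[
 |\chi(i\omega)|=\frac{|\gamma+i\omega|}{4\sqrt{1+J^2}}\le\frac{X}{2\sqrt{1+J^2}}.
\]
Where $X>2\Omega_0$ we eventually have $4|J|\ge X^2-\Omega_0^2-4X|U|\ge X^2/2$, and hence $G|\chi|\le4$. This region contributes at most $4B/\beta\to0$. The region $X\le2\Omega_0$ contributes at most
\[
 B\Omega_0L^{-\beta}\int_{-\infty}^\infty\frac{dG}{\sqrt{1+J^2}}
 =2B\Omega_0L^{-\beta}\int_0^\infty\frac{y^{-1/2}\,dy}{\sqrt{1+(D-y)^2}},
\]
where $y=(G-2U)^2/4$ and $D=R^2-\omega^2/4$. The last integral is bounded independently of $D$. This is clear on $y\le1$, and on $y>1$ it follows from H\"older's inequality with exponents $3$ and $3/2$. As $B\Omega_0$ is bounded, the contribution is at most $CL^{-\beta}$.

The same integral bound shows that the part of~\eqref{eq:Gstar} with $G>L$ is at most $CL^{-\beta}$ on $\re s\ge1$. Therefore $\limsup\sup_\lambda|\Gamma-\Gamma_*|\le CL^{-\beta}$, and letting $L\to\infty$ completes the proof.

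\end{document}
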